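\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{The Sample Complexity of $(\epsilon,\delta)$-optimal Stopping\\ in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

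\begin{abstract}
Recent stopping criteria for Bayesian optimization (BO) return an $\eps$-optimal point with probability $1-\delta$. We determine how many noisy evaluations such a guarantee requires. For Mat\'ern priors of smoothness $\nu\ne2$ in any dimension $d$, we prove upper and lower bounds on the optimal expected stopping time that match up to constant factors, jointly in $\eps$ and $L=\log(1/\delta)$. The answer is $\eps^{-2}L^{1+d/(2\nu)}$ when $\nu<2$. When $\nu>2$ it has a phase transition and becomes $(L/\eps)^{\nu/(\nu-1)}$ for small $\eps$, polynomially less than the cost of the GP-UCB criterion. For every $\nu$ we also find the exact leading constant as $\delta\to0$. Finally, for $\delta\le\eps$, we determine the cost of a guarantee that remains valid when the variance and length scale are unknown. Not knowing them costs only a constant factor if $\nu\le d/2$. Otherwise it raises the growth in $L$ to order $L^2$, however smooth the prior is.
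\end{abstract}

\section{Introduction}

Bayesian optimization (BO) uses a Gaussian process (GP) model and a sequence of noisy evaluations to solve
\begin{equation}\label{eq:problem}
 \underset{x\in D}{\text{maximize}}\quad f(x),\qquad D\subset\R^d .
\end{equation}
Evaluations are expensive, so one would like to stop as soon as some point can be declared $\eps$-optimal with confidence $1-\delta$. How soon can that be?

Two recent criteria provide the guarantee. The probabilistic regret bound (PRB) of \citet{wilson} stops when the posterior probability of $\eps$-optimality is high enough. \citet{www} stop GP-UCB \citep{srinivas} when a sharpened bound on its instantaneous regret falls below $\eps$, and they ask for rules that are both correct and economical. Both papers prove correctness and eventual termination. Neither gives a benchmark for the number of evaluations. Both guarantees also presuppose the correct prior. With hyperparameters fitted online, \citet{www} report success rates of $60$--$72\%$ on six-dimensional GP samples under the Mat\'ern kernel, against a nominal $95\%$. \citet{tavory} obtain valid certificates for a finite list of candidate models, and leave continuous families open.

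Regret theory gives only partial information. Cumulative regret of order $\sqrt T$, up to logarithms, is known for smooth priors \citep{scarlett,iwazaki,takeno} and for Brownian motion \citep{wts}. \citet{wang} gives conditions under which this rate survives hyperparameter estimation. These results suggest $\eps^{-2}$ evaluations times logarithmic factors. They do not identify the dependence on $\delta$, and for smooth priors we show that the exponent $2$ is not optimal. Sharper results exist in other models. With finitely many arms, the fixed-confidence complexity is a characteristic time multiplied by $\log(1/\delta)$ \citep{garivier}; see \citet{jang} for a Bayesian version. Certified Lipschitz optimization is governed by an integral of inverse gaps \citep{bachoc}, and \citet{zhao} studies its characteristic time under noise. We know of no matching bounds in $(\eps,\delta)$ for a GP prior on a continuum.

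This paper supplies them for Mat\'ern priors. The lower bounds cover all sampling rules and all stopping rules. Our contributions are the following.
\begin{itemize}[nosep]
\item We determine the optimal expected stopping time up to constants, uniformly in $\eps$ and $\delta$, for every $d$ and every $\nu\neq2$ (Theorem~\ref{thm:order}).
\item We find its exact asymptotics as $\delta\to0$ for every $\nu$. With a suitable sampling rule, PRB attains them (Theorem~\ref{thm:exact}).
\item We give a criterion that is valid for all length scales and all variances at least one. For $\delta\le\eps$ and $\nu\ne2$ we show that its cost is optimal up to constants (Theorem~\ref{thm:honest}).
\end{itemize}

\section{Background}

We write $|x|$ for the Euclidean norm, $\|g\|_X=\sup_X|g|$ and $\osc_Xg=\sup_Xg-\inf_Xg$. Diameters are taken in the maximum norm $|\cdot|_\infty$. Cubes are closed and axis-parallel. A dyadic number is one of $1,\frac12,\frac14,\dots$, and dyadic cubes are those of $[0,1]^d$.

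\subsection{Gaussian Processes}
The Mat\'ern kernel with smoothness $\nu>0$, variance $s^2$ and length scale $\ell$ is $k(x,x')=(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot(x-x')}d\omega$, where
\[
 S(\omega)=A(\kappa^2+|\omega|^2)^{-\nu-d/2},\qquad \kappa=\frac{\sqrt{2\nu}}{\ell},\qquad
 A=(4\pi)^{d/2}\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)}s^2\kappa^{2\nu}.
\]
The coefficient $A$ measures roughness at small scales. The reproducing kernel Hilbert space (RKHS) $H$ has norm $\|g\|_k^2=(2\pi)^{-d}\int|\hat g|^2/S$, where $\hat g$ is the Fourier transform. We denote the history after $t$ evaluations by $\F_t$ and the posterior mean by $\mu_t$.

\subsection{Analytic Settings}
\begin{assumption}\label{as}
The domain is $D=[0,1]^d$. The objective is a continuous sample of $GP(0,k)$ on $\R^d$, with $k$ as above. An evaluation at $x_t\in D$ returns $y_t$, equal to $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$.
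\end{assumption}
This assumption is in force throughout. Let $\Delta(x)=\max_Df-f(x)$ and $X_u=\{x\in D:\Delta(x)\le u\}$. A \emph{procedure} consists of an adaptive, possibly randomized, sampling rule, an almost surely finite stopping time $\tau$, and an $\F_\tau$-measurable output $\hat x\in D$. As in \citet{www}, it is \emph{$(\eps,\delta)$-optimal} if $\P(\Delta(\hat x)>\eps)\le\delta$. The quantity of interest is
\[
 N(\eps,\delta)=\inf\{\E\tau:\ \text{the procedure is $(\eps,\delta)$-optimal}\}.
\]
We use the notation
\[
 L=\log\frac1\delta,\qquad p=1+\frac d{2\nu},\qquad p'=1+\frac{2\nu}d,\qquad q=\frac\nu{\nu-1}\in(1,2)\ \ (\text{for }\nu>2).
\]
Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. Unless stated otherwise they depend only on $\nu,d,\sigma,s,\ell$.

\subsection{Local Designs}
Fix $m=\lceil\nu+d/2\rceil$ and a roughness bound $\bar A\ge1$. To \emph{probe} a cube $Q\subset D$ of side $w$ is to evaluate each point of its regular $(m+1)^d$ grid $\lceil\sigma^2/(\bar Aw^{2\nu})\rceil$ times. Let $f_Q$ be the polynomial of degree $m$ in each variable that interpolates the sample averages. Put $[g]_Q=\|g\|_Q$ if $\nu\le2$, and $[g]_Q=\|g\|_Q+w\|\nabla g\|_Q$ if $\nu>2$.

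\begin{lemma}\label{lem:probe}
There is $C_0\ge1$, depending only on $\nu$ and $d$, such that for a fixed cube $Q$, $A\le\bar A$ and $t\ge1$,
\[
 \P\big([f-f_Q]_Q>C_0\sqrt{t\bar A}\,w^\nu\big)\le e^{-t}.
\]
If the data at a stopping time $\tau$ include a probe of an $\F_\tau$-measurable cube $Q$, the same bound holds for $f-\mu_\tau$ conditionally on $\F_\tau$.
\end{lemma}
The proof is in Appendix~\ref{app:gauss}.

\section{Stopping Criteria}\label{sec:main}

Two lengths govern the cost of resolving gaps of size $u$:
\[
 r(u)=u^{1/\min(\nu,2)},\qquad w(u,L)=(u^2/L)^{1/(2\nu)} .
\]
The first is the typical radius of $X_u$. The second is the width of the narrowest peak of height $u$ that the prior does not exclude at level $e^{-L}$. Let $\chi(\lambda)=\lambda^d$ for $\lambda\ge1$ and $\chi(\lambda)=\lambda^{2q}$ for $\lambda<1$; the second case will arise only when $\nu>2$. For $L\ge1$ define
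\begin{equation}\label{eq:psi}
 \psi(u,L)=\frac L{u^2}\,\chi\Big(\frac{r(u)}{w(u,L)}\Big)=
 \begin{cases}
 L^pu^{-2}, & \nu\le2,\\
 L^pu^{d/2-2p}, & \nu>2,\ Lu^{\nu-2}\ge1,\\
 (L/u)^q, & \nu>2,\ Lu^{\nu-2}<1,
 \end{cases}
 \qquad
 \Psi(\eps,L)=\int_\eps^1\psi(u,L)\frac{du}u .
\end{equation}
Doubling either argument changes $\psi$ by a bounded factor, and $\psi(u,L)/L$ increases with $L$. Also $\psi(u,L)\ge L$ for $u\le1$.

Algorithm~\ref{alg} eliminates points in phases. While the surviving set is large, it covers the set with probes. Once the set is small, it places a single probe on a cube much \emph{larger} than the set. This measures slopes, which suffice to compare nearby points.

\begin{algorithm}[ht]
\caption{Elimination with a stopping criterion}\label{alg}
\begin{algorithmic}[1]
\State Input $\eps$, $\bar A\ge1$ and levels $L_0,\dots,L_J\ge1$, where $J=\lceil\log_2(1/\eps)\rceil$. Set $Z_0=D$.
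\For{$j=0,\dots,J$}
\State Set $u_j=2^{-j}$. Let $w_j$ be the largest dyadic number with $2^{\nu+1}C_0\sqrt{dL_j\bar A}\,w_j^\nu\le u_j$.
\If{$\nu>2$ and $\diam Z_j\le w_j$}
\State Set $w'=\min\{1,(w_j^\nu/\diam Z_j)^{1/(\nu-1)}\}$.
\State Probe one cube $Q$ with $Z_j\subset Q\subset D$, vertices in $w_j\Z^d$ and side in $[w',2w']$.
\Else
\State Probe every dyadic cube of side $w_j$ that meets $Z_j$.
\EndIf
\State Let $F_j$ be the posterior mean. Set $Z_{j+1}=\{x\in Z_j:F_j(x)\ge\max_{Z_j}F_j-u_j\}$.
\EndFor
\State Stop and return a maximizer of $F_J$ over $Z_J$.
\end{algorithmic}
\end{algorithm}

The single cube exists because $w_j\le\min(w',1/2)$: one may take the side $w_j\max(2,\lceil w'/w_j\rceil)$.

\subsection{The Optimal Stopping Time}

For dyadic $w$, let $\cN(X,w)$ be the number of dyadic cubes of side $w$ that meet $X$. The cost of a phase is controlled by
\[
 \cC(X,w)=\begin{cases}(\diam X/w)^{2q},&\nu>2\text{ and }\diam X\le w,\\ \cN(X,w),&\text{otherwise},\end{cases}
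\]
which is increasing in $X$. The next lemma describes a Mat\'ern path near its maximum without losing any logarithmic factor. Write $\nabla_h^2f(x)=f(x+h)+f(x-h)-2f(x)$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}[label=(\roman*),nosep]
\item For every $\nu>0$, $u>0$ and dyadic $w\le u^{1/\nu}$, we have $\E\,\cC(X_u,w)\le C\chi(r(u)/w)$.
\item If $\nu<2$ and $u\le1$, then $\E\sup\{|\nabla_h^2f(x)|:x\in X_u,\ |h|\le r(u)\}\le Cu$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:geom}. For Brownian motion, \citet{grill} bounded the expected number of near-optimal grid points by a different method. For $\nu>2$, earlier analyses use quadratic growth with a random constant, whose uncontrolled tail has been an obstacle to bounds in expectation \citep{iwazaki,wang}.

\paragraph{Summary of Proof Techniques}
1. For rough paths we resample the fine scales of $f$. Combined with the Cameron--Martin formula, this shows that the expected number $M$ of near-optimal cubes satisfies $M\le C\sqrt M$.\\
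2. For smooth paths we bound the probability of a near tie at each distance, including ties on the faces of $D$, by perturbing $f$ with linear, quadratic and cubic terms.\\
3. For lower bounds we work with the posterior at the stopping time. Correctness forces its variance to be small near $\hat x$, and test functions turn small variance into many evaluations.

Two ingredients are classical. Elimination with local polynomial fits appears in \citet{wbs}. Estimating slopes with wide stencils, and the exponent $q$, go back to \citet{polyak} for strongly concave objectives.

\begin{theorem}\label{thm:order}
Let $\nu\ne2$. There are $\delta_0,c,C>0$ such that for all $\eps\in(0,1/16]$ and $\delta\in(0,\delta_0]$,
\[
 c\,\Psi(\eps,L)\le N(\eps,\delta)\le C\,\Psi(\eps,L).
\]
The upper bound also holds for $\nu=2$. It is attained by Algorithm~\ref{alg} with $\bar A=\max(A,1)$ and $L_j=8(L+J-j)$, halted with an arbitrary output if it would exceed $\Psi(\eps,L)/\delta^2$ evaluations.
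\end{theorem}
The proof is in Appendix~\ref{app:order}. At fixed $\delta$ the complexity is $\eps^{-2}$ for $\nu<2$ and $\eps^{-\nu/(\nu-1)}$ for $\nu>2$, in every dimension. At fixed $\eps$ it is $L^{1+d/(2\nu)}$. For the common choice $\nu=5/2$ and $d<20$,
\[
 N(\eps,\delta)\asymp
 \begin{cases}L^{1+d/5}\,\eps^{-(2-d/10)},&\eps\ge L^{-2},\\ (L/\eps)^{5/3},&\eps\le L^{-2}.\end{cases}
\]
The middle expression in \eqref{eq:psi}, with $\log T$ in place of $L$, also occurs in a pathwise upper bound for GP-UCB in \citet{wang}.

\begin{remark}[Confidence-bound criteria]
Let $s=1$ and let $\Phi$ be the standard normal distribution function. Since posterior standard deviations are at least $\sigma/\sqrt{t+\sigma^2}$, the certificate of \citet{www} at time $t$ is at least $\Phi^{-1}(1-\delta)\,\sigma/\sqrt{t+\sigma^2}$. It therefore cannot fire before $cL\eps^{-2}-\sigma^2$ evaluations. For $\nu>2$ and fixed $\delta$, this exceeds the optimum by a factor of order $\eps^{-(\nu-2)/(\nu-1)}$.
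\end{remark}

\subsection{The Exact Constant at High Confidence}

Define the characteristic time of the path $f$ by
\[
 T_\eps(f)=\sigma^2A^{d/(2\nu)}(2\beta)^p\int_D\frac{dx}{(\eps+\Delta(x))^{2+d/\nu}},
 \qquad \beta=\frac1{(2\pi)^d}\int_{\R^d}\frac{d\omega}{1+|\omega|^{2\nu+d}} .
\]

\begin{theorem}\label{thm:exact}
Fix $\nu>0$ and $\eps>0$, and let $\delta\to0$. Every family of $(\eps,\delta)$-optimal procedures satisfies
\[
 \P\big(\tau<(1-\eta)\,T_\eps(f)\,L^p\big)\to0\qquad\text{for all }\eta>0 .
\]
Conversely, there is a family with $\P(\Delta(\hat x)>\eps\mid\F_\tau)\le\delta$ almost surely and $\E|\tau/L^p-T_\eps(f)|\to0$. In particular,
\[
 \lim_{\delta\to0}\frac{N(\eps,\delta)}{\log^{1+d/(2\nu)}(1/\delta)}=\E\,T_\eps(f).
\]
\end{theorem}

\paragraph{Sketch of Proof}
To exclude a competitor at $x$, the posterior variance there must fall to about $(\eps+\Delta(x))^2/(2L)$. Wiener filtering shows that variance $v$ is reached with $\sigma^2A^{p-1}(\beta/v)^p$ evenly spread evaluations per unit volume. Averaging a test function over translations shows that no adaptive design does better. The best test function is the equivalent kernel of spline smoothing \citep{silverman}. Appendix~\ref{app:exact} gives the full proof.

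\begin{remark}[PRB and fixed budgets]
Along the sampling rule of Theorem~\ref{thm:exact}, the PRB criterion of \citet{wilson}, computed exactly over all candidate points, stops no later than $\tau$. It is thus asymptotically optimal, including the constant. A fixed budget must instead accommodate nearly constant paths, which have positive probability. By the lower bound it needs at least $(1-o(1))T_\eps(0)L^p$ evaluations. Optimal stopping therefore uses asymptotically at most the fraction $\E\int_D(1+\Delta/\eps)^{-2p}$ of the best fixed budget.
\end{remark}

\subsection{Unknown Hyperparameters}

Let $\mathcal K$ be the set of Mat\'ern kernels with smoothness $\nu$, any variance $s^2\ge1$ and any length scale $\ell>0$. Call a procedure \emph{honest} if it is $(\eps,\delta)$-optimal under every $k\in\mathcal K$. Let $a_*$ be the smallest $a\ge1$ with $\Psi(\eps,aL)\ge L^{p'}$, and put
\[
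 \Psi^{\rm h}(\eps,L)=\Psi(\eps,a_*L)/a_* .
\]

\begin{theorem}\label{thm:honest}
\begin{enumerate}[label=(\roman*),nosep]
\item For $0<\delta\le\eps\le1/16$ there is an honest procedure, depending only on $\nu,d,\sigma,\eps,\delta$, with $\E\tau\le C_k\Psi^{\rm h}(\eps,L)$ under every $k\in\mathcal K$.
\item Let $\nu\ne2$ and $k\in\mathcal K$. For $\eps\le1/16$ and $\delta\le\delta_k$, every honest procedure has $\E\tau\ge c_k\Psi^{\rm h}(\eps,L)$ under $k$.
\end{enumerate}
The positive constants $c_k,C_k,\delta_k$ do not depend on $\eps$ or $\delta$.
\end{theorem}

\paragraph{Sketch of Proof}
Rejecting the inflated prior $GP(0,ak)$ at level $\delta$ takes about $L^{p'}/a$ evaluations. Certifying a point while that prior remains plausible takes about $\Psi(\eps,aL)/a$. An honest procedure must do one or the other, and $a_*$ balances the two costs. Appendix~\ref{app:honest} gives the full proof.

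\begin{remark}[The threshold $\nu=d/2$]
If $\nu\le d/2$, then $p\ge p'$, so $a_*$ is bounded and $\Psi^{\rm h}\asymp\Psi$. If $\nu>d/2$ and $\eps$ is fixed, then $\Psi^{\rm h}\asymp L^2$, because $1/p+1/p'=1$. For $\nu<2$ the joint rate is
\[
 \Psi^{\rm h}(\eps,L)\asymp L^{1+d/(2\nu)}\eps^{-2}+L^2\eps^{-4\nu/(2\nu+d)} .
\]
In particular, when $\nu>d/2$ and $\nu\neq2$, a rule that fits the hyperparameters and stops at the known-kernel rate cannot be honest for small $\delta$. This is in the spirit of the limits on adaptive confidence intervals found by \citet{low}.
\end{remark}

\section{Scope and Limitations}
The results concern isotropic Mat\'ern priors on a cube, with known smoothness and noise level. We do not treat the squared exponential kernel. At $\nu=2$ we prove the upper bounds and Theorem~\ref{thm:exact}, but no joint lower bound. For honest procedures with $\delta>\eps$, running our procedure at level $\eps$ matches the lower bound only up to a power of $\log(1/\eps)$. Outside Theorem~\ref{thm:exact} we do not track constants, and they may grow quickly with $d$. The sampling rules are designed for analysis, and we report no experiments.

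\section{Conclusions}
The cost of an $(\eps,\delta)$ guarantee under a Mat\'ern prior is set by the ratio between the radius of the near-optimal set and the width of the narrowest plausible peak. This gives matching bounds in $\eps$ and $\delta$, an exact constant at high confidence, and the price of not knowing the hyperparameters. These quantities can serve as benchmarks for practical stopping criteria.

\appendix

\section{Gaussian Preliminaries}\label{app:gauss}

We use Dudley's entropy bound, the Borell--TIS, Fernique and Anderson inequalities, and the Cameron--Martin formula \citep{bogachev}. We also use the following standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item Given $\F_\tau$, the law of $f$ is the Gaussian posterior for the fixed design $x_1,\dots,x_\tau$, since the sampling and stopping rules contribute likelihood factors that do not involve $f$. Let $\varsigma_a(x)^2$ be the posterior variance of $f(x)-f(\hat x)$ under the prior $GP(0,ak)$. For all $g\in H$,
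\begin{equation}\label{eq:cs}
 (g(x)-g(\hat x))^2\le\varsigma_a(x)^2\Big(\frac{\|g\|_k^2}a+\frac1{\sigma^2}\sum_{t\le\tau}g(x_t)^2\Big).
\end{equation}
This is the Cauchy--Schwarz inequality in the RKHS of the posterior covariance, whose squared norm is the last factor.
\item For $\phi\in C_c^\infty$ and $w\le1$, a change of variables gives
\[
 \big\|\phi((\cdot-x)/w)\big\|_k^2=\frac{1}{(2\pi)^dAw^{2\nu}}\int(\kappa^2w^2+|\omega|^2)^{\nu+d/2}|\hat\phi|^2\,d\omega\le C_\phi w^{-2\nu}.
\]
\item A stationary Gaussian field with spectral density $O(|\omega|^{-2\nu-d})$ is locally $C^\gamma$ for all $\gamma<\nu$. The space $H$ embeds continuously in the same H\"older spaces. The law of $f$ has full support in $C(D)$.
\item If $\sum_l\|b_l\|_k^2\le1$, then $k-\sum_lb_l\otimes b_l$ is a covariance. Hence we may write $f=f_0+\sum_l\xi_lb_l$, with independent standard normal $\xi_l$ that are independent of $f_0$.
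\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Rescale $Q$ to the unit cube and let $I$ be the interpolation operator. The rescaled field has spectral density at most $\bar Aw^{2\nu}|\omega|^{-2\nu-d}$. Let $R_\omega=e_\omega-Ie_\omega$, where $e_\omega(x)=e^{i\omega\cdot x}$. Take $\gamma=\min(\nu,1)/2$ if $\nu\le2$ and $\gamma=3/2$ otherwise. For $|\omega|\ge1$ we have $\|R_\omega\|_{C^\gamma}\le C|\omega|^\gamma$. For $|\omega|\le1$ we have $\|R_\omega\|_{C^\gamma}\le C|\omega|^{m+1}$, because $I$ reproduces the Taylor polynomial of degree $m$. As $\gamma<\nu<m$,
\[
 \int\|R_\omega\|_{C^\gamma}^2|\omega|^{-2\nu-d}d\omega<\infty .
\]
So $f-If$, and its gradient when $\nu>2$, have standard deviations and $L^2$-H\"older constants at most $C\sqrt{\bar A}w^\nu$. The same holds for the interpolated noise, a fixed finite combination of normal variables with variance at most $\bar Aw^{2\nu}$. Dudley's bound and Borell--TIS give the first claim, with constants depending only on $\nu$ and $d$.

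For a fixed design with posterior mean $\mu$, the decomposition $f-f_Q=(f-\mu)+(\mu-f_Q)$ has independent centered Gaussian terms. By Anderson's inequality, $f-\mu$ obeys the same tail bound. Now apply (G1).
\end{proof}

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

Write $\Delta(Q)=\min_Q\Delta$, and let $3Q$ be the cube concentric with $Q$ and three times as wide.

\subsection{Rough paths: $\nu\le2$}
Let $S_j(\omega)=A(4^j\kappa^2+|\omega|^2)^{-\nu-d/2}$. Let $V_0,V_1,\dots$ be independent stationary Gaussian fields with spectral densities $S_j-S_{j+1}\ge0$, and put $v_j=2^{-j\nu}$. Then $(V_{j+i})_{i\ge0}$ has the law of $(v_jV_i(2^j\cdot))_{i\ge0}$. In particular $\E\|V_j\|_D\le Cv_j\sqrt{j+1}$, so $W_j=\sum_{i\ge j}V_i$ converges locally uniformly. We may take $f=W_0$.

Let $\mathcal Q_j$ be the set of dyadic cubes of side $2^{-j}$, and put
\[
 M_j=\max_{i\le j}\E\,\#\{Q\in\mathcal Q_i:\Delta(Q)\le v_i\}\in[1,\infty).
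\]
For $t\ge1$,
\begin{equation}\label{eq:count}
 \E\,\#\{Q\in\mathcal Q_j:\Delta(Q)\le tv_j\}\le2^dt^{d/\nu}M_j .
\end{equation}
Indeed, if $tv_j>1$ then $\#\mathcal Q_j\le t^{d/\nu}$. Otherwise pass to the ancestor of $Q$ at the largest level $i$ with $v_i\ge tv_j$, which has at most $2^dt^{d/\nu}$ descendants in $\mathcal Q_j$.

Fix a smooth $\phi\ge0$ that equals $2$ on $[0,1]^d$ and is supported in $(-1,2)^d$. For a lattice cube $Q$ of side $2^{-j}$ and lower corner $x_Q$, put $b_Q=v_j\phi(2^j(\cdot-x_Q))$. Its norm in the RKHS of $W_j$ is $\|\phi\|_k$. Let $\zeta_Q\sim N(0,\|\phi\|_k^2)$ be the corresponding linear functional of $W_j$ in the Cameron--Martin formula. With $\gamma=\min(2,\nu+\frac12)$, define
\[
 Y_Q=1+\frac{\|W_j\|_{3Q}}{v_j}+\sup_{x\in Q,\ 0<|h|\le2^{-j}}\frac{|\nabla_h^2V_j(x)|}{v_j|2^jh|^\gamma}+\max_{Q'\cap Q\ne\emptyset}|\zeta_{Q'}|,
\]
where $Q'$ ranges over lattice cubes of the same side. The third term is finite by (G3), since $S_0-S_1=O(|\omega|^{-2(\nu+1)-d})$. By scaling and stationarity, the law of $Y_Q$ depends on neither $j$ nor $Q$. Fernique's theorem gives $\P(Y_Q>t)\le Ce^{-ct^2}$. Let
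\[
 Y_j^*=\max\{Y_Q:Q\in\mathcal Q_j,\ \Delta(Q)\le v_j\}.
\]

\emph{Step 1: $\P(Y_j^*>t)\le CM_je^{-ct^2}$.} Replace $(V_i)_{i\ge j}$ by an independent copy, and mark the resulting objects with a tilde. By symmetry,
\[
 \P(Y_j^*>t)\le2\,\P(Y_j^*>t,\ \tilde Y_j^*\le Y_j^*).
\]
Using only the original fields, choose a cube attaining $Y_j^*$ and a point $x$ in it with $\Delta(x)\le v_j$. Using only $\tilde f$, choose a maximizer $\tilde x$ of $\tilde f$. Since $\tilde f=f-W_j+\tilde W_j$,
\[
 \tilde\Delta(x)\le\big(v_j+|W_j(x)|\big)+|\tilde W_j(\tilde x)|+|W_j(\tilde x)|+|\tilde W_j(x)| .
\]
The first two terms are at most $v_jY_j^*$ and $v_j\tilde Y_j^*$. In each of the last two, the point is independent of the field, so the term is the modulus of an $N(0,s^2v_j^2)$ variable.

Let $n\ge0$ be an integer and suppose that $n<Y_j^*\le n+1$ and $\tilde Y_j^*\le Y_j^*$. Outside an event of probability $Ce^{-cn^2}$, some $Q\in\mathcal Q_j$ then has $Y_Q>n$ and $\tilde\Delta(Q)\le4(n+1)v_j$. The field $\tilde f$ is independent of $(Y_Q)_{Q\in\mathcal Q_j}$. By \eqref{eq:count}, such a cube exists with probability at most $CM_j(n+1)^{d/\nu}e^{-cn^2}$. Sum over $n\ge\lfloor t\rfloor$.

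\emph{Step 2: $M_j\le C$.} Let $E_Q$ be the set of functions whose maximizers over $D$ all lie in the interior of $3Q$. If $\Delta(Q)\le v_j$, then $f+b_Q\in E_Q$. Shifting $W_j$ by $b_Q$ gives
\[
 \P(\Delta(Q)\le v_j)\le\E\big[e^{\zeta_Q}\mathbf 1\{f\in E_Q\}\big].
\]
Fix a cube of $\mathcal Q_j$ containing a maximizer of $f$. Every $Q$ with $f\in E_Q$ touches it, so there are at most $3^d$ such $Q$, and each has $\zeta_Q\le Y_j^*$. By Step~1 and $\min(1,z)\le\sqrt z$,
\[
 \sum_{Q\in\mathcal Q_j}\P(\Delta(Q)\le v_j)\le3^d\,\E e^{Y_j^*}\le3^d\Big(1+\int_0^\infty e^t\sqrt{CM_je^{-ct^2}}\,dt\Big)\le C\sqrt{M_j}.
\]
This holds at every level with the same $C$, and $M_j$ is nondecreasing. Hence $M_j\le C\sqrt{M_j}$, and $M_j$ is bounded. Now \eqref{eq:count} with $w=2^{-j}$ and $t=u/v_j$ is part (i) for $\nu\le2$.

\emph{Step 3: part (ii).} Steps 1 and 2 give $\E Y_j^*\le C$. Let $n$ be the largest integer with $v_n\ge u$. For $x\in X_u$ and $|h|\le r(u)\le2^{-n}$, the decomposition $f=W_n+\sum_{j<n}V_j$ yields
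\[
 |\nabla_h^2f(x)|\le4v_nY_n^*+\sum_{j<n}v_j2^{(j-n)\gamma}Y_j^*\le4v_n\sum_{j\le n}2^{(j-n)(\gamma-\nu)}Y_j^* .
\]
When $\nu<2$ we have $\gamma>\nu$, so the right side has expectation at most $Cv_n\le Cu$.

\subsection{Smooth paths: $\nu>2$}
Multiplying by a fixed cutoff, we regard polynomials on $D$ as elements of $H$.

First let $w\le\sqrt u$. For a dyadic cube $Q$ of side $w$ and center $o$, put $b_o(x)=-|x-o|^2$, with Cameron--Martin functional $\zeta_o$. If $\Delta(Q)\le u$, all maximizers of $f+b_o$ lie within $C\sqrt u$ of $o$. At most $C(\sqrt u/w)^d$ centers lie that close to any given point. As in Step~2,
\[
 \E\,\cC(X_u,w)\le\E\,\cN(X_u,w)\le C(\sqrt u/w)^d\,\E\sup_{o\in D}e^{\zeta_o}.
\]
The last expectation is finite, because $\zeta_o$ is a combination of $d+2$ fixed normal variables with bounded coefficients.

The case $w>\sqrt u$ needs two lemmas on near ties.

\begin{lemma}\label{lem:tilt}
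Let $F$ and $b$ be continuous on a compact set $U$. Consider the $\xi\in\R$ for which $F+\xi b$ is within $u$ of its maximum at two points $x,y$ with $b(y)-b(x)\ge\theta>0$. They form a set of Lebesgue measure at most $8u\,\osc_U(b)/\theta^2$.
\end{lemma}
\begin{proof}
The function $G(\xi)=\max_U(F+\xi b)$ is convex, with slopes between $\min b$ and $\max b$. Hence $\nabla_h^2G\ge0$ and $\int\nabla_h^2G\le h^2\osc_U b$. Take $h=4u/\theta$. At each $\xi$ in the set, testing with $x$ and $y$ gives $\nabla_h^2G(\xi)\ge h\theta-2u=2u$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:ties}
For dyadic $\rho\ge\sqrt u$, let $\cB(\rho)$ count the dyadic cubes of side $\rho$ that contain a point $x\in X_u$ for which some $y\in X_u$ has $\rho\le|x-y|_\infty\le2\rho$. Then
\[
 \E\,\cB(\rho)\le C\,e(\rho),\qquad\text{where } e(\rho)=u^2\rho^{-4}+u\rho^{-q}.
\]
\end{lemma}
\begin{proof}
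Fix a cube with center $o$ and a coordinate $i$. Let $E$ be the event that the cube is counted through a pair with $|x_i-y_i|\ge\rho$. Call coordinate $l$ \emph{free} if $3\rho\le o_l\le1-3\rho$, and let $n$ be the number of free coordinates. At most $C\rho^{-n}$ cubes have a given $n$, so it suffices to show that $\P(E)\le C\rho^ne(\rho)$.

\emph{Reduction to a volume bound.} Put $\bar\nu=\min(\nu,3)$ and $\alpha=(\bar\nu-q)/2$. Since $q>1$ and $\nu+q=\nu^2/(\nu-1)>4$, we have $0<\alpha<\bar\nu-2$. Let $U=\{z\in D:|z-o|_\infty\le3\rho\}$. Choose $b_0,\dots,b_{d+1}\in H$ with $\sum\|b_l\|_k^2\le1$ such that, on $U$,
\[
 b_0=c_1\rho^{\bar\nu-3}(z_i-o_i)^3,\qquad b_l=c_1(z_l-o_l)\quad(1\le l\le d),\qquad b_{d+1}=c_1|z-o|^2 .
\]
The constant $c_1>0$ can be taken independent of $\rho$ and $o$. For $b_0$ with $\nu\le3$, use a cutoff at scale $\rho$ and (G2); in all other cases use a fixed cutoff.

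Write $f=f_0+\sum\xi_lb_l$ as in (G4). For an integer $K\ge1$ and $|\xi|_\infty\le K$, fact (G3) gives
\[
 \|f\|_{C^{2+\alpha}(D)}\le M:=\|f_0\|_{C^{2+\alpha}(D)}+CK ,
\]
where $C\ge1$. Every moment of $\|f_0\|_{C^{2+\alpha}(D)}$ is bounded uniformly in $\rho$ and $o$. We show that, for fixed $f_0$, the set of $\xi\in[-K,K]^{d+2}$ for which $E$ occurs has volume at most $CM^C\rho^ne(\rho)$. Multiplying by the density bound $e^{-(K-1)^2/2}$ on the shell $K-1\le|\xi|_\infty\le K$, summing over $K$ and averaging over $f_0$ then proves the lemma.

Call $l$ \emph{steep} if $|\partial_lf(o)|>C_1M\rho$, where $C_1$ is so large that $|\partial_lf|\ge4\rho$ throughout $U$ in that case. Moving $x$ or $y$ uphill by $\rho/2$ along a steep coordinate would gain at least $2\rho^2>u$, so this move must leave $D$. Thus $x_l$ and $y_l$ lie within $\rho/2$ of the same endpoint of $[0,1]$. It follows that on $E$ neither $i$ nor any free coordinate is steep. Note also that $\partial_lf(o)=\partial_lf_0(o)+c_1\xi_l$. So if $l$ is not steep, $\xi_l$ lies in a fixed interval of length $CM\rho$.

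\emph{Case 1: some coordinate is neither free nor steep.} Then at least $n$ coordinates other than $i$ are not steep. With the other variables fixed, Lemma~\ref{lem:tilt} confines $\xi_i$ to a set of measure $Cu/\rho$. The volume is at most $CM^C\rho^nu/\rho\le CM^C\rho^ne(\rho)$.

\emph{Case 2: every coordinate is free or steep.} Then $i$ is free. Push the steep coordinates of $x$ and $y$ uphill to the boundary. The new points lie in $X_u\cap U$ and on a common $n$-dimensional face of $D$, for which there are at most $2^d$ choices. Fix the face and let $o'$ be the projection of $o$ onto it.

Let $g$ and $\mathsf H$ be the gradient and Hessian at $o'$ of the restriction of $f$ to the face. Up to terms depending only on $f_0$, they equal $c_1(\xi_l)_{l\text{ free}}$ and $2c_1\xi_{d+1}I$. Let $\lambda$ be the largest eigenvalue of $\mathsf H$. A corresponding unit eigenvector $v$ can be chosen independently of $\xi$. Put $t=u\rho^{-2}+\rho^\alpha$. The points $x\pm\rho v$ and $(x+y)/2$ lie in $U$, so Taylor expansion at $o'$ gives
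\begin{align*}
 u&\ge f(x\pm\rho v)-f(x)=\pm\rho\big(g\cdot v+\lambda v\cdot(x-o')\big)+\tfrac12\lambda\rho^2+O(M\rho^{2+\alpha}),\\
 -2u&\le f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\le\tfrac14\lambda|x-y|^2+O(M\rho^{2+\alpha}).
\end{align*}
Adding the two versions of the first line gives $\lambda\le CMt$. The second line gives $\lambda\ge-CMt$. The first line then gives $|g\cdot v|\le CMt\rho$.

Hence $\xi_{d+1}$ lies in an interval of length $CMt$, and $(\xi_l)_{l\text{ free}}$ lies in a set of volume $C(M\rho)^nt$. Neither set depends on $\xi_0$. Moreover $|b_0(x)-b_0(y)|\ge c_1\rho^{\bar\nu}/4$ and $\osc_Ub_0\le C\rho^{\bar\nu}$. With the other variables fixed, Lemma~\ref{lem:tilt} confines $\xi_0$ to a set of measure $\min(2K,Cu\rho^{-\bar\nu})$. The volume is at most
\[
 CM^C\rho^nt^2\min(1,u\rho^{-\bar\nu})\le CM^C\rho^n\big(u^2\rho^{-4}+u\rho^{2\alpha-\bar\nu}\big)=CM^C\rho^ne(\rho).\qedhere
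\]
\end{proof}

Now let $\sqrt u<w\le u^{1/\nu}$. We claim that
\begin{equation}\label{eq:branch}
 \cC(X_u,w)\le Cw^{-2q}\Big(u^q+\sum_{\text{dyadic }\rho\ge\sqrt u}\min(\rho,w)^{2q}\,\cB(\rho)\Big).
\end{equation}
Suppose that $\diam X_u\le w$. Either the diameter is below $2\sqrt u$, or it lies in $[\rho,2\rho)$ for a dyadic $\rho\ge\sqrt u$ with $\cB(\rho)\ge1$. Both cases give \eqref{eq:branch}.

Suppose instead that $\diam X_u>w$. Start at an endpoint of a diameter, and repeatedly add the point of $X_u$ farthest in $|\cdot|_\infty$ from those already chosen, as long as its distance is at least $w$. If $n$ points are added, then $n\ge1$ and $\cN(X_u,w)\le Cn$. The points added at a distance in $[\rho,2\rho)$ are $\rho$-separated and lie in cubes counted by $\cB(\rho)$. Hence $n\le C\sum_{\rho\ge w}\cB(\rho)$, which gives \eqref{eq:branch}.

Take expectations in \eqref{eq:branch} and use Lemma~\ref{lem:ties}. Since $q<2$, the sums are geometric, and $\E\,\cC(X_u,w)\le Cw^{-2q}(u^q+uw^q)$. Finally $uw^q\le u^{1+q/\nu}=u^q$. This completes the proof of Lemma~\ref{lem:geom}.\qed

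\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\subsection{Upper bound}\label{app:upper}
Call phase $j$ \emph{good} if every cube $Q$ probed in it satisfies $[f-F_j]_Q\le C_0\sqrt{L_j\bar A}\,(\text{side of }Q)^\nu$. In a good phase, $\osc_{Z_j}(f-F_j)\le u_j$. For a covering phase this is immediate from the choice of $w_j$. For a single cube, the gradient bound gives
\[
 \osc_{Z_j}(f-F_j)\le\sqrt d\,\diam Z_j\cdot C_0\sqrt{L_j\bar A}\,(2w')^{\nu-1}\le u_j .
\]
By induction, if phases $0,\dots,j$ are good, then $Z_{j+1}$ contains the maximizers of $f$ and is contained in $X_{2u_j}$. If all phases are good, then $\Delta(\hat x)\le u_J\le\eps$.

We have $w_j\asymp w(u_j,\bar AL_j)$. Also $w'^{-2\nu}=w_j^{-2\nu}(\diam Z_j/w_j)^{2q}$ unless $w'=1$. In both branches, therefore, phase $j$ uses at most
\begin{equation}\label{eq:phase}
 C\big(1+L_ju_j^{-2}\,\cC(Z_j,w_j)\big)
\end{equation}
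evaluations, with $C$ depending only on $\nu,d,\sigma$. Let $\cC_0=\cC(D,w_0)$ and $\cC_j=\cC(X_{4u_j},w_j)$ for $j\ge1$. If the phases before $j$ are good, then $\cC(Z_j,w_j)\le\cC_j$. Since $w_j\le u_j^{1/\nu}$, Lemma~\ref{lem:geom}(i) gives $\E\cC_j\le C\chi(r(u_j)/w_j)$. So when all phases are good, the total cost is at most a random variable $\bar T$ with
\begin{equation}\label{eq:goodcost}
 \E\bar T\le C\sum_{j\le J}\psi(u_j,\bar AL_j)/\bar A ,
\end{equation}
where $C$ does not depend on $\bar A$ or on the $L_j$.

Now take $\bar A=\max(A,1)$ and $L_j=8(L+J-j)$. If $J-j\le L$, then $\psi(u_j,L_j)\le C\psi(u_j,L)$. If $i=J-j>L$, then
\[
 \psi(u_j,L_j)\le Ci^C\psi(u_j,1)\le Ci^C2^{-i}\psi(u_J,L),
\]
because $\psi(u,1)$ is $u^{-2}$ or $u^{-q}$. Thus $\E\bar T\le C\Psi$, where $\Psi=\Psi(\eps,L)$.

Let $n_j$ be the number of cubes probed in phase $j$; it is determined by the data. The conditional part of Lemma~\ref{lem:probe} gives
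\[
 \P(\text{phase $j$ is not good},\ n_j\le e^{L_j/2})\le e^{-L_j/2}.
\]
If the earlier phases are good, then $n_j\le1+\cC_j$. By Markov's inequality,
\[
 \P(\text{the phases before $j$ are good},\ n_j>e^{L_j/2})\le CL_j^{d/(2\nu)}e^{-L_j/2}.
\]
Summing over $j$, some phase fails to be good with probability at most $C\delta^2$. Also $\P(\bar T>\Psi/\delta^2)\le C\delta^2$. The halted algorithm therefore errs with probability at most $C\delta^2\le\delta$ for small $\delta_0$. Its expected cost is at most $\E\bar T+C\delta^2\cdot\Psi/\delta^2\le C\Psi$.

\subsection{Lower bound}
The next lemma includes an inflation factor $a$ for use in Appendix~\ref{app:honest}. Probabilities and $\mu_\tau$ refer to the true kernel $k$.

\begin{lemma}\label{lem:lower}
Let $\nu\ne2$. There are $c_0,c,\delta_0>0$ with the following property. For every $(\eps,\delta)$-optimal procedure with $\eps\le1/16$ and $\delta\le\delta_0$, there is an event $G\in\F_\tau$ with $\P(G)\ge c_0$ on which, for every $a\ge1$, the condition
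\begin{equation}\label{eq:cert}
 \tfrac14\sqrt L\,\varsigma_a(x)\le\eps+\mu_\tau(\hat x)-\mu_\tau(x)\qquad\text{for all }x\in D
\end{equation}
implies $\tau\ge c\,\Psi(\eps,aL)/a$.
\end{lemma}
\begin{proof}
\emph{The event.} Let $D'=[\frac14,\frac34]^d$. By full support, $2c_0:=\P(X_1\subset D')>0$. Hence $\P(\hat x\in D')\ge2c_0-\delta$. Let $\mathcal U=\{\eps\}$ if $\nu<2$, and $\mathcal U=\{\eps,2\eps,4\eps,\dots\}\cap(0,\frac1{16}]$ if $\nu>2$. Then $r(u)\le1/4$ for $u\in\mathcal U$.

Let $E$ be the event that $\hat x\in X_\eps$ and that $|\nabla_h^2f(\hat x)|\le Ku$ for all $u\in\mathcal U$ and $|h|\le r(u)$. We have $\P(E^c)\le\delta+C/K$. This follows from Lemma~\ref{lem:geom}(ii) if $\nu<2$, and from the integrability of the local $C^2$ norm if $\nu>2$. Put
\[
 G=\{\hat x\in D',\ \P(E\mid\F_\tau)>1/2\}.
\]
For large $K$ and small $\delta_0$, Markov's inequality gives $\P(G)\ge c_0$. On $E\cap G$, for $|h|\le r(u)$,
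\[
 f(\hat x)-f(\hat x+h)=-\nabla_h^2f(\hat x)+f(\hat x-h)-f(\hat x)\le(K+1)u .
\]
The mean of a normal variable is its median, so $\mu_\tau(\hat x)-\mu_\tau(\hat x+h)\le(K+1)u$ on $G$. Together with \eqref{eq:cs} and \eqref{eq:cert}, this shows that for $u\in\mathcal U$, $|x-\hat x|\le r(u)$ and $g\in H$,
\begin{equation}\label{eq:test}
 \frac{\|g\|_k^2}a+\frac1{\sigma^2}\sum_{t\le\tau}g(x_t)^2\ge c\,\frac L{u^2}\,(g(x)-g(\hat x))^2 .
\end{equation}
Fix $u\in\mathcal U$ and write $r=r(u)$, $w=w(u,aL)$ and $\lambda=r/w$. Note that $w^{-2\nu}/a=Lu^{-2}$.

\emph{Hidden peaks: $\lambda\ge4C_1$.} Here $C_1\ge1$ is a large constant. For $r/2\le|x-\hat x|\le r$, let $g$ be a smooth bump of height one and radius $C_1w\le r/4$ centered at $x$. Then $g(\hat x)=0$, and $\|g\|_k^2/a\le CC_1^{-2\nu}Lu^{-2}$ by (G2). For large $C_1$, \eqref{eq:test} shows that the support of $g$ contains at least $cLu^{-2}$ evaluations. There are at least $c\lambda^d$ such bumps with disjoint supports. So the annulus $r/4\le|x-\hat x|\le5r/4$ contains at least $c\,\psi(u,aL)/a$ evaluations.

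If $\nu<2$, then $\lambda=(aL)^{1/(2\nu)}\ge4C_1$ for small $\delta_0$, and $\Psi(\eps,aL)\asymp\psi(\eps,aL)$. This finishes that case. Assume from now on that $\nu>2$.

\emph{Hidden slopes: $\lambda<4C_1$.} Let $w'=C_2w\lambda^{-1/(\nu-1)}$ with $C_2\ge(4C_1)^q$, so that $w'\ge r$. Also $w'=C_2(u/(aL))^{1/(2\nu-2)}\le1$ for small $\delta_0$. Fix $\phi\in C_c^\infty$ with $\phi(z)=z_1$ on the unit ball. Apply \eqref{eq:test} to $g=\phi((\cdot-\hat x)/w')$ and $x=\hat x+(r,0,\dots,0)$. Since $r/w'=\lambda^q/C_2$,
\[
 CC_2^{-2\nu}Lu^{-2}\lambda^{2q}+C\tau\ge c\,C_2^{-2}Lu^{-2}\lambda^{2q}.
\]
For large $C_2$ this gives $\tau\ge cLu^{-2}\lambda^{2q}\ge c\,\psi(u,aL)/a$.

\emph{Summation.} The annuli have bounded overlap, so the levels with $\lambda\ge4C_1$ contribute at most $C\tau$ to $\sum_{u\in\mathcal U}\psi(u,aL)/a$. At the other levels $\psi(u,aL)\asymp(aL/u)^q$. Their sum is comparable to its largest term, so they also contribute at most $C\tau$. The whole sum is comparable to $\Psi(\eps,aL)/a$.
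\end{proof}

Let $\pi=\P(\Delta(\hat x)>\eps\mid\F_\tau)$. Since $\E\pi\le\delta$, we have $\P(\pi>\sqrt\delta)\le\sqrt\delta$. The event $f(x)-f(\hat x)>\eps$ implies an error, so for $\theta\in(0,1)$,
\begin{equation}\label{eq:quantile}
 \pi\le\theta\quad\Longrightarrow\quad\Phi^{-1}(1-\theta)\,\varsigma_1(x)\le\eps+\mu_\tau(\hat x)-\mu_\tau(x)\quad\text{for all }x\in D .
\end{equation}
For small $\delta$ we have $\Phi^{-1}(1-\sqrt\delta)\ge\sqrt L/2$. Lemma~\ref{lem:lower} with $a=1$ gives $\E\tau\ge(c_0-\sqrt\delta)\,c\,\Psi(\eps,L)$.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Here constants may also depend on $\eps$. Fix a dyadic $\theta\le1/4$ and partition $D$ into cubes $Q$ of side $\theta$. We let $\delta\to0$ first and $\theta\to0$ afterwards. To a variance $v$ we associate a bandwidth $w$ and a density $\rho(v)$ by
\begin{equation}\label{eq:bw}
 v=\beta Aw^{2\nu},\qquad\rho(v)=\frac{\sigma^2}{Aw^{2\nu+d}}=\sigma^2A^{p-1}(\beta/v)^p .
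\end{equation}
Then $T_\eps(f)L^p=\int_D\rho\big((\eps+\Delta)^2/(2L)\big)$, and $0<T_\eps(f)\le T_\eps(0)<\infty$.

\subsection{Lower bound}
Write $|\phi|_*^2=(2\pi)^{-d}\int|\omega|^{2\nu+d}|\hat\phi|^2$. The function with $\hat\phi=\beta^{-1}(1+|\omega|^{2\nu+d})^{-1}$ satisfies $\phi(0)=1$ and $|\phi|_*^2+\|\phi\|_{L^2}^2=1/\beta$. Since $C_c^\infty$ is dense in $H$, we can fix $\phi\in C_c^\infty$ with
\begin{equation}\label{eq:phi}
 \phi(0)=1,\qquad 1/\beta-|\phi|_*^2\ge(1-\theta)\|\phi\|_{L^2}^2 .
\end{equation}

With probability at least $1-1/L$ we have $\pi\le L\delta$. Put $z=\Phi^{-1}(1-L\delta)$, so that $z^2/(2L)\to1$. On this event, \eqref{eq:quantile} gives $z\varsigma_1(x)\le\eps+\mu_\tau(\hat x)-\mu_\tau(x)$ for all $x$. As $\E\|\mu_\tau\|_D\le\E\|f\|_D$, it follows that $\|\varsigma_1\|_D\to0$ in probability. By Chebyshev's inequality and Fubini's theorem, outside a set of $x$ of volume $o_\P(1)$,
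\[
 \mu_\tau(\hat x)-\mu_\tau(x)\le f(\hat x)-f(x)+\theta\le\Delta(x)+\theta .
\]

Let $v_Q=(\eps+\theta+\max_Q\Delta)^2/z^2$, with bandwidth $w\to0$ given by \eqref{eq:bw}, and put $g_x=\phi((\cdot-x)/w)$. Consider the $x\in Q$ such that $\varsigma_1(x)^2\le v_Q$ and the support of $g_x$ lies in the interior of $Q$ and avoids $\hat x$. They form a set of volume $\theta^d-o_\P(1)$. For these $x$, \eqref{eq:cs} and (G2) give
\[
 \frac1{v_Q}\le\frac{|\phi|_*^2+o_\P(1)}{Aw^{2\nu}}+\frac1{\sigma^2}\sum_{t\le\tau}g_x(x_t)^2 .
\]
Multiply by $Aw^{2\nu}$ and integrate over these $x$. If $\tau_Q$ evaluations lie in the interior of $Q$, we obtain
\[
 \theta^d\big(1/\beta-|\phi|_*^2-o_\P(1)\big)\le\|\phi\|_{L^2}^2\,\tau_Q/\rho(v_Q).
\]
By \eqref{eq:phi}, $\tau\ge(1-\theta-o_\P(1))\sum_Q\theta^d\rho(v_Q)$. Divided by $L^p$, the sum tends to $T_\eps(f)$ as $\delta\to0$ and then $\theta\to0$, by continuity of $f$. This proves the first claim. As $T_\eps(f)$ is bounded, it also gives
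\begin{equation}\label{eq:neg}
 \E\big(T_\eps(f)-\tau/L^p\big)_+\to0 .
\end{equation}

\subsection{Upper bound}
We need two designs. The first is a \emph{survey at variance $v$} of a finite union $B$ of dyadic cubes. It probes all dyadic cubes in $B$ of a suitable side $\asymp v^{1/(2\nu)}$, with $\bar A=\max(A,1)$. For small $v$ it costs at most $C\,\mathrm{vol}(B)\,v^{-p}$. By Lemma~\ref{lem:probe}, the posterior variance on $B$ is at most $v$ from then on. If $B=D$, a union bound also gives $\E[\|f-\mu_t\|_D\mid\F_t]\le C\sqrt{v\log(1/v)}$ at all later times. The second design is a lattice.

\begin{lemma}\label{lem:lattice}
Evaluate once each point in $Q$ of a cubic lattice of density $\rho(v)$. As $v\to0$, the posterior variance is at most $(1+o(1))v$, uniformly on compact subsets of the interior of $Q$.
\end{lemma}
\begin{proof}
The minimum over $t$ of $|\omega|^{-2\nu-d}(1-t)^2+t^2$ is $(1+|\omega|^{2\nu+d})^{-1}$, and is attained when $t$ equals this same value. By approximation, for $\eta>0$ there is a real even Schwartz function $K$ whose transform has compact support, equals one near the origin, and satisfies
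\[
 (2\pi)^{-d}\int\big(|\omega|^{-2\nu-d}(1-\hat K)^2+\hat K^2\big)\,d\omega\le(1+\eta)\beta .
\]
Write $\rho=\rho(v)$. First use the infinite lattice, and estimate $f(x)$ by $\sum_ic_iy_i$ with $c_i=K((x_i-x)/w)/(\rho w^d)$. Since $\rho w^d\to\infty$, Poisson summation gives $\sum_ic_ie^{i\omega\cdot(x_i-x)}=\hat K(w\omega)$ for $|\omega|\le\rho^{1/d}$ and small $v$. For other $\omega$ the sum is bounded by $\sum|c_i|=O(1)$. The noise contributes $\sigma^2\sum c_i^2=(1+o(1))Aw^{2\nu}\|K\|_{L^2}^2$. Using $S\le A|\omega|^{-2\nu-d}$, the mean squared error is at most
\[
 (1+\eta+o(1))\beta Aw^{2\nu}+O(\rho^{-2\nu/d})=(1+\eta+o(1))v .
\]
The lattice points outside $Q$ have total absolute weight $O(w^n)$ for every $n$, so they can be dropped. The posterior variance is at most the mean squared error of any estimator, and $\eta$ was arbitrary.
\end{proof}

Let $B$ be a neighborhood in $D$ of the boundaries of all the cubes $Q$, made of finitely many dyadic cubes, with volume at most $\theta$. The procedure has three stages.
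\begin{enumerate}
\item Survey $D$ at variance $L^{-1/2}$. Let $\mu^0$ be the posterior mean and $x^0$ a maximizer of it. Evaluate $x^0$ a further $\lceil L^{(1+p)/2}\rceil$ times. Put $\Delta_Q=\min\{1/\theta,\ \mu^0(x^0)-\max_Q\mu^0\}$.
\item In each $Q$, evaluate a lattice of density $\rho(v_Q)$, where now $v_Q=(1-\theta)^2(\eps+\Delta_Q)^2/(2L)$. Survey $B$ at variance $\eps^2/(4L)$. Let $\mu$ be the posterior mean.
\item If $\|\mu-\mu^0\|_D\le\theta\eps/8$, return $x^0$. Otherwise survey $D$ at variance $\eps^2/(32L)$ and return a maximizer of the posterior mean.
\end{enumerate}

\emph{Correctness.} Suppose that the first branch of stage 3 is taken. For $x\in Q$ put
\[
 \Xi_Q(x)=\frac{(f-\mu)(x)-(f-\mu)(x^0)}{\eps+\Delta_Q}.
\]
Since $\mu(x^0)-\mu(x)\ge\Delta_Q-\theta\eps/4$, an error implies $\sup_{Q,x}\Xi_Q(x)>1-\theta/4$. Given the data, $\Xi$ is a centered Gaussian process. Its expected supremum is $o(1)$ by stage 1. The posterior variance at $x^0$ is $o(1/L)$. By Lemma~\ref{lem:lattice} and the survey of $B$, the standard deviation of $\Xi$ is therefore at most $(1-\theta+o(1))/\sqrt{2L}$. These bounds are uniform in the data. Borell--TIS bounds the posterior error probability by
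\[
 \exp\Big(-L\,\frac{(1-\theta/4-o(1))^2}{(1-\theta+o(1))^2}\Big)\le\delta
\]
for small $\delta$. In the second branch, an error implies $\|f-\mu_\tau\|_D>\eps/2$. This has posterior probability at most $2e^{-(4-o(1))L}\le\delta$.

\emph{Cost.} Stage 1 costs $o(L^p)$. Stage 3 costs $O(L^p)$ with probability $o(1)$, because $\E\|\mu-\mu^0\|_D\to0$. The survey of $B$ costs at most $C\theta L^p$. Finally, $\Delta_Q\to\min(1/\theta,\Delta(Q))$ in probability. By bounded convergence, $\limsup_{\theta\to0}\limsup_{\delta\to0}\E\tau/L^p\le\E T_\eps(f)$. Let $\theta$ decrease slowly with $\delta$. Together with \eqref{eq:neg}, this gives $\E|\tau/L^p-T_\eps(f)|\to0$ and the stated limit for $N(\eps,\delta)$.\qed

\section{Proof of Theorem~\ref{thm:honest}}\label{app:honest}

Write $\Psi^{\rm h}=\Psi^{\rm h}(\eps,L)$. By definition $\Psi^{\rm h}\ge L^{p'}/a_*$, with equality if $a_*>1$. Also $\Psi^{\rm h}\ge\Psi(\eps,L)\ge cL$.

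\subsection{Upper bound}
In this subsection constants depend only on $\nu,d,\sigma$, unless they carry the subscript $k$. Put $v=\min(1,a_*L^{-2\nu/d})$, and for $i\ge1$ let
\[
 n_i=\big(2^i\lceil L^{1/d}\rceil\big)^d,\qquad h_i=\frac{n_i^{-1/d}}{m+1},\qquad\bar A_i=v\,h_i^{-2\nu},\qquad\Lambda_i=K(L+i),
\]
where $K\ge2$ is a large constant. Then $n_i\ge2^iL\ge L+i$ and $4^{i\nu}\le\bar A_i\le C4^{i\nu}\min(a_*,L^{2\nu/d})$. The procedure performs tests $1,2,\dots$ until one accepts. If this is test $I$, it then performs run $I$. Runs and tests are defined below. Each has its own independent noise variables, so each is defined whether or not it is performed.

\emph{Run $i$.} Use Algorithm~\ref{alg} with $\bar A=\bar A_i$ and $L_j=\Lambda_i$ for all $j$. In place of the posterior mean, let $F_j$ be the interpolant $f_Q$ on each cube probed in phase $j$. On shared faces take the largest value, so that $F_j$ is upper semicontinuous and $Z_{j+1}$ is compact. Define a good phase using $f_Q$ on each cube. The arguments of Section~\ref{app:upper} up to \eqref{eq:goodcost} apply unchanged.

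At most $w_j^{-d-1}$ cubes are candidates for probing in phase $j$. The total number of candidates over all phases is at most $(C\Lambda_i\bar A_i/\eps)^C$, and by \eqref{eq:phase} so is the worst-case cost of the run. Since $\log(1/\eps)\le L$, we can fix $K$ so that both are at most $e^{\Lambda_i/2}$.

Assign noise variables to every candidate in advance. If $A\le\bar A_i$, the first part of Lemma~\ref{lem:probe} and a union bound show that all phases are good with probability at least $1-e^{-\Lambda_i/2}$. By \eqref{eq:goodcost}, the cost $T_i$ of the run then satisfies
\begin{equation}\label{eq:runcost}
 \E T_i\le1+C_k\Psi(\eps,\bar A_i\Lambda_i)/\bar A_i\le C_{k,i}\Psi^{\rm h}.
\end{equation}

\emph{Test $i$.} Split $D$ into $n_i$ equal cubes. In each, take $m+1$ points with spacing $h_i$ along the first axis, starting from the lower corner. Evaluate each point $\lceil C_1/v\rceil$ times and form the $m$th finite difference of the averages. This gives a centered Gaussian vector $U\in\R^{n_i}$. Accept if $|U|^2\le c_1vn_i$. The constants $c_1,C_1$ are chosen below. The test costs at most $C2^{id}L/v\le C2^{id}\Psi^{\rm h}$.

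The restriction of $f$ to $h_i\Z^d$ has spectral density
\[
 \Sigma(\omega)=Ah_i^{2\nu}\sum_{l\in\Z^d}\big(\kappa^2h_i^2+|\omega+2\pi l|^2\big)^{-\nu-d/2},\qquad\omega\in[-\pi,\pi]^d .
\]
Keeping the terms with $|l|\le1+\kappa h_i$ gives
\[
 \Sigma\ge cAh_i^{2\nu}(1+\kappa h_i)^{-2\nu}\ge c\min(Ah_i^{2\nu},s^2).
\]
Since $2m\ge2\nu+d$, we also have $|2\sin(\omega_1/2)|^{2m}\,\Sigma(\omega)\le CAh_i^{2\nu}$. The differences use disjoint sets of points, and $s\ge1$. Hence all eigenvalues of the covariance of $U$ lie between
\[
 c\min(Ah_i^{2\nu},1)\qquad\text{and}\qquad C(Ah_i^{2\nu}+v/C_1).
\]
If $A>\bar A_i$, they are at least $cv$. Bounding the density of $U$ by its maximum, the test accepts with probability at most $(Cc_1)^{n_i/2}$. Fix $c_1$ so that this is at most $e^{-Kn_i}\le e^{-\Lambda_i}$. Next fix $C_1$ large and $c_2$ small, so that the eigenvalues are at most $c_1v/5$ whenever $A\le c_2\bar A_i$. In that case the test rejects with probability at most $e^{-n_i}$, by the chi-squared tail bound. This case covers all $i\ge i_k$, for some $i_k$ independent of $\eps$ and $\delta$. Hence $\P(I>i)\le e^{-2^iL}$ for $i\ge i_k$.

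\emph{Honesty.} The index $I$ is almost surely finite. If $A>\bar A_i$, then $\P(I=i)\le e^{-\Lambda_i}$. Otherwise run $i$ errs with probability at most $e^{-\Lambda_i/2}$. Under every $k\in\mathcal K$, the error probability is thus at most $\sum_{i\ge1}e^{-\Lambda_i/2}\le\delta$.

\emph{Cost.} By the tail bound on $I$, the tests cost at most $C_k\Psi^{\rm h}$ in expectation. It remains to bound $\sum_i\E[T_i\mathbf 1\{I=i\}]$. Enlarge $i_k$ so that $2^{i-1}\ge K(1+i)$ for $i>i_k$. If $i>i_k$ or $A>\bar A_i$, then $\P(I=i)\le e^{-\Lambda_i}$, so the $i$th term is at most $e^{-\Lambda_i/2}$. At most $i_k$ terms remain, and \eqref{eq:runcost} bounds each of them.

\subsection{Lower bound}
If $a_*=1$, apply Theorem~\ref{thm:order}. Otherwise put $a=a_*$, so that $\Psi^{\rm h}=L^{p'}/a=\Psi(\eps,aL)/a$. The kernel $ak$ belongs to $\mathcal K$. Let $\P_a$, $\mu^a$ and $\pi_a$ be the law, the posterior mean at time $\tau$ and the posterior error probability under this kernel. Let $\mathbf K$ be the kernel matrix of $x_1,\dots,x_\tau$ under $k$, and put
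\[
 \mathcal J_a(g)=\frac{\|g\|_k^2}a+\frac1{\sigma^2}\sum_{t\le\tau}(y_t-g(x_t))^2,\qquad\mathcal D_a=\det(I+a\sigma^{-2}\mathbf K).
\]
The minimizer of $\mathcal J_a$ is $\mu^a$. Up to factors free of $a$, the likelihood of the history is $\mathcal D_a^{-1/2}\exp(-\mathcal J_a(\mu^a)/2)$. Define $R\ge0$ by $R^2=\mathcal J_a(\mu_\tau)-\mathcal J_a(\mu^a)$. Since $\mathcal J_1\ge\mathcal J_a$ and $\mathcal D_1\ge1$, the likelihood ratio on $\F_\tau$ satisfies
\begin{equation}\label{eq:lr}
 \frac{d\P_a}{d\P}\ge\mathcal D_a^{-1/2}e^{R^2/2}.
\end{equation}
As $\mathcal J_a$ is quadratic, $R^2$ is the last factor in \eqref{eq:cs} for $g=\mu_\tau-\mu^a$. Therefore
\begin{equation}\label{eq:shift}
 \mu^a(\hat x)-\mu^a(x)\le\mu_\tau(\hat x)-\mu_\tau(x)+R\,\varsigma_a(x)\qquad\text{for all }x\in D .
\end{equation}

We use the small ball estimate $\P(\|f\|_D\le\eta)\ge\exp(-C\eta^{-d/\nu})$ for $0<\eta\le1$ \citep[Lemma~3]{vv}. It is stated there for one variance and length scale, and extends to ours by Anderson's inequality, since the spectral densities are comparable. For any fixed design of $n\ge1$ points,
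\[
 \mathcal D_a^{-1/2}=\E\exp\Big(-\frac a{2\sigma^2}\sum_{t\le n}f(x_t)^2\Big)\ge\exp\Big(-\frac{an\eta^2}{2\sigma^2}-C\eta^{-d/\nu}\Big).
\]
Taking $\eta=(an)^{-\nu/(2\nu+d)}$ gives $\mathcal D_a^{-1/2}\ge\exp(-C(an)^{1/p'})$. This is a deterministic inequality, so it applies to the realized design.

Let $E=\{\tau\le c_1L^{p'}/a\}$, with $c_1$ so small that $\mathcal D_a^{-1/2}\ge\delta^{1/100}$ on $E$. Honesty gives $\P_a(\pi_a>\sqrt\delta)\le\sqrt\delta$. By \eqref{eq:lr} and Markov's inequality,
\[
 \P\big(E\cap\{\pi_a>\sqrt\delta\}\big)\le\delta^{49/100},\qquad
 \P\big(d\P_a/d\P>\delta^{-1/100}\big)\le\delta^{1/100}.
\]
On $E$ and outside these two events, \eqref{eq:lr} gives $R\le\sqrt L/5$. Moreover, \eqref{eq:quantile} for the kernel $ak$ gives $\frac12\sqrt L\,\varsigma_a(x)\le\eps+\mu^a(\hat x)-\mu^a(x)$ for all $x$. With \eqref{eq:shift}, these imply \eqref{eq:cert}.

Let $G$ be the event of Lemma~\ref{lem:lower}. On $G$ and outside the two exceptional events, either $E$ fails or the lemma gives $\tau\ge c\,\Psi(\eps,aL)/a$. In both cases $\tau\ge c\,\Psi^{\rm h}$. Hence
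\[
 \E\tau\ge\big(c_0-\delta^{49/100}-\delta^{1/100}\big)\,c\,\Psi^{\rm h},
\]
which proves the claim for small $\delta$.\qed

\end{document}
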